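\documentclass[aps,onecolumn]{revtex4}
\usepackage{amsmath,amssymb,times}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\begin{document}

\title{Completely uncoupled learning and the provisioning of public goods on networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider players on a network who benefit strictly from each neighbor's contribution but observe only their own payoffs. They share a count of the periods and a bounded payoff scale. We give a simple aspiration rule under which the stationary distribution of habitual contributions is exactly the Gibbs distribution of total welfare, on every network. We then ask when expected per-capita welfare, averaged over time, can be brought arbitrarily close to its maximum in a time that does not depend on the size of the population. For networks of bounded degree we obtain two complete answers. A family of networks allows this for all such public goods games with a given finite set of contribution levels if and only if it is hyperfinite, as lattices and planar networks are. For binary contributions in overlapping groups with heterogeneous costs, a strictly increasing production function allows this on all group structures if and only if it is convex. The negative halves apply to every completely uncoupled rule. The first answer extends to arbitrary network games in which influence between neighbors is mutual.
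\end{abstract}

\maketitle

Many public goods are shared within small, overlapping groups that together make up a very large population. Whether such goods are provided is known to depend on how the groups overlap \cite{perc13}. It also depends on what the players know. In the extreme case they know nothing about the game or about one another, and their behavior must be \emph{completely uncoupled}, that is, based on their own past actions and payoffs alone \cite{foster06,young09}.

Nax and Perc \cite{nax15} asked how close such a population can come to the socially desirable outcome of a public goods game. They argued that players who happen to deviate at the same time can act like a coalition. They introduced $k$-strong equilibria to measure resistance to such deviations, and they singled out structured populations as the next case to study. In a large structured population the question is above all one of time, since an outcome that is reached only when everybody changes at once will never be observed.

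Two lines of earlier work bear on this. In the first, completely uncoupled rules select efficient equilibria \cite{pradelski12}, efficient outcomes of coordination games \cite{chasparis13}, or the welfare maximum of any interdependent game \cite{marden14}. These results fix the population and let the noise vanish. They give no waiting time that is uniform in the number of players, and the rule of Marden, Young and Pao \cite{marden14} needs an experimentation exponent at least as large as that number. In the second line, waiting times are independent of the population size on suitable networks, but the game is one of coordination and players respond to their neighbors' actions \cite{ellison93,young11}. The closest result is due to Hutchcroft, Rospuskova and Tamuz \cite{hutchcroft26}. They show that efficient local coordination is possible exactly on amenable, or hyperfinite, networks, and that a logit dynamic achieves it there in bounded time.

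Here we obtain near-maximal welfare in bounded time from own payoffs alone, in games where interests conflict and free-riding may be strictly dominant. For bounded degrees, we determine exactly which networks allow this. For binary contributions in groups, we also determine which production functions allow it. Our rule is different from the directional rule of \cite{nax15}. It uses the size of payoff changes, the order of the player's own actions, and a common count of the periods.

The following example shows how it works. A player withholds her contribution for one period, and each neighbor $j$ loses an amount $\ell_j$. Suppose that $j$ tolerates the loss with probability $e^{-\beta\ell_j}$, and otherwise reacts by briefly changing his own contribution. The first player does not know who her neighbors are, but she feels any reaction in her payoff. She meets no reaction with probability $e^{-\beta\sum_j\ell_j}$. The losses of the others have thus been added up, although nobody has observed them all.

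We first set up the model and find its stationary distribution. We then show that small coalitions equilibrate quickly on any network of bounded degree, and we derive the two characterizations from this fact. The standard tools, and the extension to general games and noisy payoffs, are given in the Methods section.

\section*{Results}

\subsection*{Public goods games on networks with aspiration learning}

The players $1,\dots,n$ occupy the nodes of an undirected network with degrees at most $d\geq1$. We write $D=d+1$. Player $i$ chooses $x_i\in\{0,\dots,q-1\}$, where $q\geq2$. Her payoff $u_i(x)\in[0,1]$ depends only on her own action and those of her neighbors. Welfare is $W=\sum_iu_i$, and its maximum is $W^*$.

We speak of a \emph{public goods game} if $u_i$ is strictly increasing in $x_j$ for every neighbor $j$ of $i$. Nothing is assumed about the dependence on $x_i$, and payoffs may be nonlinear and differ between players. More generally, a game is \emph{reciprocal} if, on every link, each of the two players can change the other's payoff at some profile.

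A completely uncoupled rule chooses a player's action from her own past actions and payoffs and her private randomness. All players use the same rule and start in the same period. The \emph{loss} over a stretch of periods is the expectation of $(W^*-W)/n$, averaged over those periods. A class of games is \emph{rapidly learnable} if, for every $\eta>0$, there are a completely uncoupled rule and a time $T_0$ with the following property. In every game of the class, whatever $n$, the loss over the first $T$ periods is at most $\eta$ for all $T\geq T_0$.

Our rule has a responsiveness $\beta>0$ and an exploration parameter $0<\epsilon<1$. Put $\theta=(\ln\epsilon)/\beta<0$. Time is divided into rounds of four periods. Between rounds, player $i$ remembers only a habitual contribution $x_i$.
\begin{description}
\item[aspire:] In period 1 she plays $x_i$ and receives $u_i(x)$. She sets the aspiration $a_i=u_i(x)-E_i/\beta$, where $E_i$ is a fresh exponential variable of mean one. She is \emph{restless} if $a_i\leq\theta$, which happens with probability $\epsilon e^{-\beta u_i(x)}$.
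\item[withhold:] In period 2 she plays $0$ if restless, and $x_i$ otherwise. She is \emph{aggrieved} if her payoff is now below $a_i$.
\item[react:] If aggrieved, she plays $0$ in period 3 and $q-1$ in period 4. Otherwise she repeats her action of period 2.
\item[revise:] If she is restless and her payoff was the same in periods 2, 3 and 4, she draws a new habit uniformly at random. Otherwise she keeps her habit.
\end{description}
We write $x^t$ for the habits at the start of round $t$. The initial habits are arbitrary.

\subsection*{Provisioning of public goods in the long run}

\begin{description}
\item[Theorem 1:] In every public goods game, on every network and for all $\beta$ and $\epsilon$, the habits form an irreducible, aperiodic and reversible Markov chain with stationary distribution
\[
\pi(x)\propto e^{\beta W(x)}.
\]
In particular, $W^*-\E_\pi W\leq n(\ln q)/\beta$.
\end{description}

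The proof treats the aspirations as auxiliary variables in the manner of Edwards and Sokal \cite{edwards88}. The withholding period acts as a filter for simultaneous updates, similar to those used in distributed sampling \cite{feng17}.

Let $\mathcal R$ be the set of restless players. A restless player is never aggrieved, because her aspiration is negative. For any other player, period 2 is the worst that the restless players can do to her. Hence $j$ is aggrieved exactly when
\begin{equation}\label{agg}
\min_{z_{\mathcal R}}u_j(z_{\mathcal R},x_{-\mathcal R})<a_j.
\end{equation}
Suppose that a restless player has an aggrieved neighbor $j$. Relative to period 2, all changes in period 3 are downward and all changes in period 4 are upward. Her payoff is therefore strictly lower in period 3 if $x_j>0$, and strictly higher in period 4 if $x_j=0$. If she has no aggrieved neighbor, her payoff stays constant.

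One round thus has the following effect. The aspirations are drawn, and the habits are redrawn uniformly on the set $F$ of restless players who have no neighbor satisfying (\ref{agg}). We call this the \emph{habit chain}. It is defined for any game on the network, and the rest of the proof does not use monotonicity.

Consider the joint density
\[
\tilde\pi(x,a)\propto\prod_i\beta e^{\beta a_i}\,\mathbf 1\{a_i\leq u_i(x)\}.
\]
Its $x$-marginal is $\pi$. Given $x$, the aspirations have the law prescribed by the rule. Given $a$, the profile is uniform on $\Omega(a)=\{x:u_i(x)\geq a_i\text{ for all }i\}$.

Fix $a$, which fixes $\mathcal R$. Define the \emph{cell} of $x\in\Omega(a)$ as the set of profiles that agree with $x$ outside $F$. By (\ref{agg}), $F$ depends on $x$ only through $x_{-\mathcal R}$, so $F$ is constant on the cell. The cell also lies in $\Omega(a)$, as three cases show. A restless player is satisfied at every profile. A non-restless player with a neighbor in $F$ is not aggrieved, so she is satisfied whatever $F$ does. The payoff of any remaining player is constant on the cell.

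The cells therefore partition $\Omega(a)$, and the new habit profile $x'$ is uniform on the cell of $x$. If $x$ has law $\pi$, it follows that $(x,a,x')$ and $(x',a,x)$ have the same law. This is reversibility. All players are restless with positive probability, so every transition is possible. The welfare bound is inequality (\ref{gibbs}) of the Methods section, and the theorem is proved.

As an illustration, take the standard game in which a contributor pays one unit into each of her $n_i$ groups, and each pool is multiplied by $r>0$ and shared equally. Link players who share a group, and bring the payoffs into $[0,1]$ by a common affine map of slope $s>0$. Then $W=\text{const}+s(r-1)\sum_in_ix_i$. In the stationary state the habits are independent, and $x_i=1$ with probability
\[
\frac{1}{1+e^{-\beta s(r-1)n_i}}.
\]
Contributing thus prevails as soon as $r>1$, whatever the group structure.

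\subsection*{Uncoordinated coalitions}

The time needed to approach $\pi$ may be very long. We now show that small coalitions do not have to wait for it.

For a coalition $C$, let $C^1$ and $C^2$ be the sets of players within distance one and two of $C$, including $C$ itself. Let $\pi_Cf$ denote the conditional expectation of $f$ under $\pi$ given $x_{-C}$. Only the payoffs in $C^1$ depend on $x_C$. Hence, if $f$ depends only on the actions in $C^2$, so does $\pi_Cf$. Put
\[
\kappa_k(T)=D^2\left(\frac{e^\beta}{\epsilon}\right)^{kD}\sqrt{\frac{2(\beta+\ln q)}{T}},
\]
which does not involve $n$.

\begin{description}
\item[Lemma:] Consider the habit chain of any game on the network, from any initial law, and any family of disjoint coalitions of size at most $k$. For each $C$ in the family, let $f_C$ depend only on the actions in $C^2$ and satisfy $|f_C-\pi_Cf_C|\leq M$. Then
\[
\frac1{nT}\sum_{t=1}^T\sum_C\left|\E\,(f_C-\pi_Cf_C)(x^t)\right|\leq M\kappa_k(T).
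\]
\end{description}

The idea of deducing local equilibrium from a bound on free energy goes back to Holley \cite{holley71}. Let $H_t$ be the relative entropy of the law of $x^t$ with respect to $\pi$. Since $\pi(x)\geq e^{-\beta n}q^{-n}$, we have $0\leq H_t\leq n(\beta+\ln q)$.

Fix a round $t$. Write $x=x^t$, let $a$ be the aspirations of that round, and let $Z$ consist of $a$ and the cell of $x$. The law of $(x,a)$ has relative entropy $H_t$ with respect to $\tilde\pi$. The law of $(x^{t+1},a)$ has relative entropy at least $H_{t+1}$. Both laws give $Z$ the same distribution. Given $Z$, the second is uniform on the cell, and so is $\tilde\pi$. The chain rule for relative entropy therefore yields
\[
\Delta_t:=\E\,\KL\big(\text{law of }x\text{ given }Z\ \big\|\ \text{uniform law on the cell}\big)\leq H_t-H_{t+1}.
\]
The uniform law on a cell is a product measure. We apply Marton's inequality (\ref{marton}) given $Z$, and then Jensen's inequality. This produces a random profile $\xi$ that is uniform on the cell given $Z$ and satisfies
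\begin{equation}\label{couple}
\sum_i\Pr(x_i\neq\xi_i)\leq\sqrt{n\Delta_t/2}.
\end{equation}

Now let $A$ be the event that all players in $C^1$ happen to be restless. This event is determined by $a$, and it implies $C\subseteq F$. Its probability given $x$ is
\[
\varphi(x)=\epsilon^{|C^1|}\exp\Big(-\beta\sum_{j\in C^1}u_j(x)\Big)\geq(\epsilon e^{-\beta})^{kD}.
\]
The function $\varphi$ depends only on the actions in $C^2$. For fixed $x_{-C}$, its reciprocal is proportional to $\pi(x)$. With $h=f_C-\pi_Cf_C$, the sum of $h/\varphi$ over $x_C$ is therefore zero. On $A$, the vector $\xi_C$ is uniform given $Z$ and $\xi_{-C}$. Hence
\[
\E\Big[\mathbf 1_A\frac{h(\xi)}{\varphi(\xi)}\Big]=0,
\qquad\text{whereas}\qquad
\E\Big[\mathbf 1_A\frac{h(x)}{\varphi(x)}\Big]=\E\,h(x).
\]
Subtracting the two gives
\[
|\E\,h(x)|\leq2M(e^\beta/\epsilon)^{kD}\sum_{i\in C^2}\Pr(x_i\neq\xi_i).
\]
Each player lies in $C^2$ for at most $D^2$ of the disjoint coalitions. We sum over $C$ and use (\ref{couple}). We then average over $t$, using the Cauchy--Schwarz inequality and $\sum_t\Delta_t\leq n(\beta+\ln q)$. This proves the lemma.

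The welfare that a coalition could still add at $x$ is
\[
\Gamma_C(x)=\max_{z_C}W(z_C,x_{-C})-W(x).
\]
A profile with $\Gamma_C=0$ for all $|C|\leq k$ is a $k$-strong equilibrium, in the sense of \cite{nax15}, of the game in which everybody is paid $W$. Our next result says that an averaged, approximate form of this property is reached in bounded time, for each $k$.

\begin{description}
\item[Theorem 2:] In any public goods game, from any initial habits, and for any family of disjoint coalitions of size at most $k$,
\begin{equation}\label{gain}
\frac1{nT}\sum_{t=1}^T\sum_C\E\,\Gamma_C(x^t)\leq\frac{\ln q}{\beta}+kD\,\kappa_k(T).
\end{equation}
If the coalitions partition the population and at most $\alpha n$ links join different coalitions, then the loss over any $T$ consecutive rounds is at most
\begin{equation}\label{loss}
4\alpha+\frac{\ln q}{\beta}+D^2\epsilon+kD\,\kappa_k(T).
\end{equation}
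\end{description}

To prove this, note that $\Gamma_C$ depends only on the actions in $C^2$ and takes values in $[0,kD]$. By (\ref{gibbs}), $\pi_C\Gamma_C\leq|C|(\ln q)/\beta$. The lemma gives (\ref{gain}).

Next, let $y$ maximize $W$, and let $b_C$ be the number of links leaving $C$. Suppose that $C$ switches from $x_C$ to $y_C$. Every member without an outside neighbor then receives $u_i(y)$. There are at most $b_C$ other members, and at most $b_C$ outsiders are affected. Hence $\Gamma_C(x)\geq\sum_{i\in C}[u_i(y)-u_i(x)]-2b_C$. Summing over the partition gives
\begin{equation}\label{glue}
W^*-W(x)\leq\sum_C\Gamma_C(x)+4\alpha n.
\end{equation}
Finally, a player's actual payoff in a round can differ from her payoff at the habits only if somebody within distance two is restless. This has probability at most $D^2\epsilon$. Since the initial law was arbitrary, (\ref{loss}) holds for any $T$ consecutive rounds, and the proof is complete.

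\subsection*{The networks on which public goods can be learned}

A family of networks is \emph{hyperfinite} \cite{elek07} if for every $\alpha>0$ there is a $k$ such that each network of the family can be partitioned into sets of size at most $k$, with at most $\alpha n$ links between different sets. Lattices with a fixed interaction range are hyperfinite in every dimension. So are trees and planar networks of bounded degree \cite{lipton80}. Families of expanders are not.

\begin{description}
\item[Theorem 3:] For a family of networks with degrees at most $d$, the following are equivalent.\\
(i) The family is hyperfinite.\\
(ii) The public goods games with $q=2$ on these networks are rapidly learnable.\\
(iii) For every $q$, the reciprocal games with $q$ actions on these networks are rapidly learnable.\\
When these conditions hold, the four-period rule suffices for public goods games with any given $q$.
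\end{description}

If (i) holds, we make the terms of (\ref{loss}) small by choosing $\alpha$, $\beta$ and $\epsilon$, then $k$, and finally $T$. An incomplete last round has a vanishing effect. This proves (ii) and the final assertion. On a square lattice, for example, we can take $k=O(\eta^{-2})$, and loss $\eta$ is reached within $\exp(O(\eta^{-3}))$ periods however large the lattice is. That (i) implies (iii) is shown in the Methods section, and (iii) contains (ii).

It remains to derive (i) from (ii). We hide a coordination problem inside a social dilemma. We then follow the approach of \cite{hutchcroft26}, which turns local coordination into a partition by assigning leaders.

Fix a network. For $\sigma\in\{0,1\}^n$ put $s_i=(-1)^{x_i+\sigma_i}$ and
\[
u_i(x)=\frac1{5d}\Big(2d+\sum_{j\sim i}\big[\mathbf 1\{s_i=s_j\}+2x_j-2x_i\big]\Big),
\]
where the sum runs over the neighbors of $i$. This is a public goods game, and not contributing is strictly dominant for every player who has a neighbor. The linear terms cancel in $W$. Thus $W^*-W(x)$ is $2/(5d)$ times the number of links with $s_i\neq s_j$.

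Suppose that some rule has loss at most $\eta$ over the first $T$ periods for every $\sigma$. Draw $\sigma$ uniformly at random. Then there is a period $t\leq T$ in which
\begin{equation}\label{disagree}
\sum_{\text{links }ij}\Pr(s_i\neq s_j)\leq5d\eta n/2.
\end{equation}
Let $\omega_v$ consist of $\sigma_v$ and the private randomness of player $v$. These variables are independent. Influence travels at most one link per period, so in period $t$ the sign $s_i$ depends only on the $\omega_v$ within distance $T$ of $i$. Flipping all the $\sigma_v$ leaves the game, and hence the play, unchanged. It reverses $s_i$, so $\E s_i=0$.

We use the orthogonal increments $J_v$ defined in the Methods section. The numbers $p_i(v)=\|J_vs_i\|_2^2$ form a probability vector supported within distance $T$ of $i$. The Cauchy--Schwarz and triangle inequalities give
\[
\|p_i-p_j\|_1\leq2\,\|\sqrt{p_i}-\sqrt{p_j}\|_2\leq2\,\|s_i-s_j\|_2=4\sqrt{\Pr(s_i\neq s_j)}.
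\]
Draw one sequence of independent uniform points $(v,z)\in\{1,\dots,n\}\times[0,1]$. Let the leader of $i$ be the $v$ of the first point with $z<p_i(v)$. The leaders of $i$ and $j$ can differ only if the first point below $\max(p_i,p_j)$ is not below $\min(p_i,p_j)$. This has probability at most $\|p_i-p_j\|_1$.

The players with a given leader form a set of size at most $D^T$. There are at most $dn/2$ links. By (\ref{disagree}) and the Cauchy--Schwarz inequality, the expected number of links between different sets is at most
\[
4\sqrt{(dn/2)(5d\eta n/2)}<5d\sqrt\eta\,n.
\]
Some partition meets this bound. Since $\eta$ is arbitrary and $T$ does not depend on the network, (i) follows.

\subsection*{The public goods that can be learned on every network}

Theorem 3 fixes the networks and allows all payoffs. We now allow all networks of bounded degree and ask which payoffs can be learned. For $q=2$ we identify a profile with its set $S$ of contributors. Welfare is \emph{supermodular} if $W(S\cup\{i\})-W(S)$, for $i\notin S$, is nondecreasing in $S$.

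Fix a group size $g\geq2$, an integer $\ell\geq3$, and a strictly increasing production function $B$ on $\{0,\dots,g\}$. A \emph{$B$-game} consists of groups of size $g$, with every player in at most $\ell$ of them, and of the payoffs
\[
\sum_{\text{groups }e\ni i}B\Big(\sum_{j\in e}x_j\Big)-c_ix_i,\qquad x_i\in\{0,1\}.
\]
The costs satisfy $0\leq c_i\leq\bar c=\ell g\,[B(g)-B(0)]$. Players are linked if they share a group, and one fixed increasing affine map brings all payoffs into $[0,1]$.

\begin{description}
\item[Theorem 4:] (a) For each $d$, the public goods games with $q=2$ and supermodular welfare, on all networks with degrees at most $d$, are rapidly learnable.\\
(b) The class of $B$-games is rapidly learnable if and only if $B$ is convex.
\end{description}

We start with an inequality that holds for any $q$ and any $W$. Fix a profile $y$, let $e_i$ be the $i$th unit vector, and put
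\[
\psi_i(x)=|y_i-x_i|\,\big[W\big(x+\operatorname{sign}(y_i-x_i)\,e_i\big)-W(x)\big].
\]
Let $w(h)$ be the conditional probability under $\pi$ that $x_i=h$, given $x_{-i}$. For $h<y_i$, the bracket equals $\beta^{-1}\ln[w(h+1)/w(h)]$, which is at most $\beta^{-1}[w(h+1)/w(h)-1]$. The values $h<y_i$ therefore contribute at most
\[
\frac1\beta\sum_{h<y_i}(y_i-h)\,[w(h+1)-w(h)]=\frac1\beta\Big[\sum_{h=1}^{y_i}w(h)-y_iw(0)\Big]\leq\frac1\beta
\]
to the conditional mean. The values $h>y_i$ are treated symmetrically, so
\begin{equation}\label{psi}
\pi_{\{i\}}\psi_i\leq2/\beta.
\end{equation}

For (a), the players learn how often to contribute. Divide time into blocks of $L$ periods. The action $p_i\in\{0,\dots,L\}$ means contributing in the first $p_i$ periods of a block, and its payoff is the average over the block. This is again a public goods game, now with $q=L+1$. We run our rule in this game, with blocks in place of periods. Its welfare is the Lov\'asz extension \cite{lovasz83}
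\[
\widehat W(p)=\frac1L\sum_{h=1}^LW(S_h),\qquad S_h=\{i:p_i\geq h\}.
\]

Order the players by decreasing $p_i$, breaking ties arbitrarily. Let $m_i$ be the change in $W$ when $i$ is added to the set of her predecessors, so that $|m_i|\leq D$. By supermodularity, $W(S)\leq W(\emptyset)+\sum_{i\in S}m_i$ for every $S$. Equality holds for initial segments of the order, and hence for each $S_h$. Let $y_i=L$ on a welfare-maximizing set and $y_i=0$ elsewhere. Then
\[
W^*-\widehat W(p)\leq\sum_im_i\,(y_i-p_i)/L.
\]

Define $\psi_i$ and $\pi$ from $\widehat W$, and note that $|\psi_i|\leq D$. Call $i$ \emph{tied} if another player $j$ within distance two has $p_j=p_i$. The effect of $i$ on $W$ depends only on the players within distance two. So if $i$ is not tied, the $i$th term of the last sum equals $\psi_i(p)$. Consequently
\[
W^*-\widehat W(p)\leq\sum_if_i(p),\qquad f_i=\psi_i+2D\,\mathbf 1\{i\text{ is tied}\}.
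\]
Each $f_i$ depends only on the actions within distance two of $i$, and $|f_i|\leq3D$.

Changing $p_i$ changes $\widehat W$ by at most $D$. Each value of $p_i$ therefore has conditional probability at most $e^{\beta D}/L$, and $i$ is tied with conditional probability at most $D^2e^{\beta D}/L$. We apply (\ref{psi}) and the lemma with $k=1$, and we allow for departures from the habits as in Theorem 2. The loss over $T$ rounds is then at most
\[
\frac2\beta+\frac{2D^3e^{\beta D}}L+D^2\epsilon+6D\,\kappa_1(T).
\]
Choosing $\beta$, $L$, $\epsilon$ and $T$ in this order proves (a). A convex $B$ makes welfare supermodular, so one direction of (b) follows.

Suppose now that $B$ is not convex. Then for some $0\leq h\leq g-2$,
\[
\tau=B(h+1)-\tfrac12[B(h)+B(h+2)]>0.
\]
With $\lambda=\frac12[B(h+2)-B(h)]$ we have
\[
B(h+x_i+x_j)=B(h)+\lambda(x_i+x_j)+\tau\,\mathbf 1\{x_i\neq x_j\}.
\]

Fix a rule and a time $T$. Take a bipartite $3$-regular graph with $\nu$ vertices and girth greater than $2T+3$. Such graphs exist by \cite{erdos63}, after passing to a bipartite double cover. Its vertices are players with cost $3g\lambda\leq\bar c$. Complete each edge to a group by adding $h$ new players with cost $0$ and $g-2-h$ new players with cost $\bar c$.

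Whatever the vertices do, welfare is highest when the new players of cost $0$ contribute and those of cost $\bar c$ do not. Before rescaling, welfare then equals a constant plus $g\tau$ times the number of edges with $x_i\neq x_j$. The graph is bipartite, so $W^*-W(x)$ is always at least $g\tau$ times the number of edges with $x_i=x_j$.

We finish with the standard correlation bound for local rules on trees (see \cite{lyons17}), whose proof we include. Fix a period $t\leq T$. Let $\omega_v$ collect the randomness of vertex $v$, and assign the randomness of each new player to one end of her edge. Then $x_i$ depends only on the $\omega_v$ within distance $T$ of $i$. All vertices have the same mean action, because their surroundings are isomorphic.

On a tree with degrees at most three, nonnegative numbers $z_i$ satisfy $\sum_{\text{edges}}z_iz_j\leq\sqrt2\sum_iz_i^2$. To see this, root the tree at a leaf and add the inequalities $z_iz_j\leq z_i^2/(2\sqrt2)+z_j^2/\sqrt2$ over parents $i$ and children $j$. For each $v$, the numbers $z_i=\|J_vx_i\|_2$ vanish outside such a tree. Hence
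\[
\sum_{\text{edges}}|\mathrm{Cov}(x_i,x_j)|\leq\sqrt2\sum_i\mathrm{Var}(x_i)\leq\sqrt2\,\nu/4.
\]
Equal means give $\Pr(x_i=x_j)\geq\frac12+2\,\mathrm{Cov}(x_i,x_j)$. The expected fraction of the $3\nu/2$ edges with $x_i=x_j$ is therefore at least $\frac12-\frac{\sqrt2}3>\frac1{40}$. There are at most $g$ players per edge, so the loss before rescaling exceeds $\tau/40$. This holds for every rule and every $T$, which completes the proof.

The failure under diminishing returns is due to indivisibility. Suppose instead that a public goods game has $q=L+1$ levels and $W(x)=V(x/L)$, where $V$ is concave and twice continuously differentiable on $[0,1]^n$ with $|\partial_i^2V|\leq K$. Let $y$ maximize $W$. Concavity and Taylor's theorem give $W^*-W(x)\leq\sum_i\psi_i(x)+nK/(2L)$, and $|\psi_i|\leq LD$. By (\ref{psi}) and the lemma, the four-period rule has loss at most
\[
\frac2\beta+\frac K{2L}+D^2\epsilon+2LD\,\kappa_1(T)
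\]
on every network with degrees at most $d$.

\section*{Discussion}

We have shown that players who see only their own payoffs can provide local public goods almost efficiently. On hyperfinite networks of bounded degree they can do so in a time that does not grow with the population. The obstacle on the other networks is not their ignorance of one another's actions. The proof of necessity in Theorem 3 applies unchanged if every player knows the network and her own payoff function, and sends arbitrary messages to her neighbors in each period. By the standard of rapid learnability over all public goods games, these advantages add no new family of networks.

The chance coalitions proposed by Nax and Perc enter through the proof of the lemma. The rare event that a whole neighborhood is restless at once is what forces local equilibrium. Their notion of strength, applied to welfare, describes what is achieved in bounded time on any network of bounded degree. Geometry or convexity then turns this local property into global efficiency.

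Both conditions have counterparts in the theory of algorithms, where the objective is known. Hyperfiniteness permits approximation in constant time \cite{hassidim09}. Supermodularity marks the tractable maximization problems over binary variables with arbitrary individual costs \cite{cohen06}, and linear relaxations govern constant-time approximation on general bounded-degree instances \cite{yoshida11}. Theorem 4(a) should also be compared with logit learning in coordination games, which can be exponentially slow on expanders \cite{montanari10}. When welfare is supermodular, adjusting the frequency of contributions avoids such delays.

The results have limits. The speed bounds concern expected averages over time and players, and their constants grow quickly with the degree and the required accuracy. The rules rely on a common count of the periods and a common payoff scale. Mutual influence cannot simply be dropped, since a player whom nobody affects cannot find out what she does to others. Finally, we do not claim that following the rules is an equilibrium. Shah and Marden \cite{shah26} show that no completely uncoupled welfare-maximizing rule has that property in all interdependent games.

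\section*{Methods}

We use three standard facts. First, let $f$ be a function on a set of $m$ points, and let $w\propto e^{\beta f}$ be a probability distribution. Then $\beta\,\E_wf$ plus the entropy of $w$ equals $\ln\sum e^{\beta f}$, which is at least $\beta\max f$. Hence
\begin{equation}\label{gibbs}
\max f-\E_wf\leq(\ln m)/\beta.
\end{equation}

Second, let $Q$ be a product probability measure on a product of at most $n$ finite sets, and let $P$ be any probability measure on the same space. Marton's inequality \cite{marton86} states that there is a coupling of $x\sim P$ and $\xi\sim Q$ with
\begin{equation}\label{marton}
\sum_i\Pr(x_i\neq\xi_i)\leq\sqrt{n\,\KL(P\|Q)/2}.
\end{equation}

Third, for a bounded function $Y$ of finitely many independent variables $\omega_1,\omega_2,\dots$, put
\[
J_vY=\E[Y\mid\omega_1,\dots,\omega_v]-\E[Y\mid\omega_1,\dots,\omega_{v-1}].
\]
These martingale increments are orthogonal, so $\mathrm{Cov}(Y,Y')=\sum_v\E[J_vY\,J_vY']$. Moreover, $J_vY=0$ if $Y$ does not depend on $\omega_v$.

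We now prove that (i) implies (iii) in Theorem 3. The bounds (\ref{gain}) and (\ref{glue}) hold for the habit chain of any game. It therefore suffices to imitate that chain accurately for a fixed number of rounds.

We do this in a setting that also allows noise. Observed payoffs may contain independent errors of mean zero and size at most one. In that case we assume a known $\gamma>0$ such that each neighbor can change a player's payoff by at least $\gamma$ at some profile. Actions are held fixed for blocks of $b$ periods, and a player's \emph{reading} is her mean observed payoff in a block. A round has four parts.
\begin{enumerate}
\item Everybody plays her habit for $m_0$ blocks. Aspirations and restlessness are determined as before, using the last reading.
\item For $m$ blocks, restless players choose independent uniform actions and the others play their habits. A non-restless player is aggrieved if one of these readings is below her aspiration.
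\item For $m$ blocks, everybody chooses independent uniform actions.
\item For $m$ blocks, aggrieved players choose fresh uniform actions. All others repeat their sequence from part 3.
\end{enumerate}
A restless player redraws her habit if each reading in part 4 is within $\gamma/2$ of the corresponding reading in part 3. With exact payoffs we take $b=1$ and require equal readings, and no $\gamma$ is needed.

Compare one such round with one step of the habit chain, using the same habits, the same variables $E_j$ and the same redraws. Fix a player $i$ and a tolerance $0<\zeta<\gamma/4$, or $\zeta=0$ with exact payoffs. The two updates of $i$ agree unless one of the following happens to some player $j$ within distance two of $i$.
\begin{itemize}
\item One of the $3m+1$ readings that $j$ uses is wrong by more than $\zeta$. By Hoeffding's inequality this has probability at most $2(3m+1)e^{-b\zeta^2/2}$. It cannot happen with exact payoffs.
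\item Her aspiration in the habit chain lies within $2\zeta$ of $\theta$, or within $2\zeta$ of the lowest payoff that her restless neighbors can give her at her habit. That payoff is independent of $E_j$, and the aspiration has density at most $\beta$. This has probability at most $8\beta\zeta$.
\item A worst joint action of her restless neighbors is never tried in part 2. This has probability at most $(1-q^{-d})^m$.
\item She has an aggrieved neighbor, but no pair of corresponding blocks in parts 3 and 4 shows a true payoff difference of at least $\gamma$ (a nonzero difference, with exact payoffs). By assumption, two local profiles that differ only at this neighbor have such a difference. Each pair of blocks realizes them with probability at least $q^{-2D}$. This has probability at most $(1-q^{-2D})^m$.
\end{itemize}
By choosing $\zeta$, then $m$, then $b$, we can make the probability of a different update smaller than any $\rho>0$, uniformly over the games, the habits and $n$.

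Run the two processes from common habits with shared randomness. Let $\rho_t$ be the largest probability that a player's two habits differ in round $t$. An update in the habit chain depends only on the habits within distance three, so $\rho_{t+1}\leq D^3\rho_t+\rho$. Thus $\rho_t\leq TD^{3T}\rho$ for $t\leq T$, and expected per-capita welfare at the habits differs by at most $TD^{3T+1}\rho$.

Given $\eta$, we first choose $\alpha$, $k$, $\beta$, $\epsilon$ and $T$ so that (\ref{gain}) and (\ref{glue}) bound the loss at the habits of the habit chain by $\eta/4$. We then choose $\rho$ so that the coupling error is at most $\eta/4$. Next we choose $m_0$ so that parts 2 to 4 take up at most a fraction $\eta/4$ of each round. These bounds hold from any habits, so we can restart the comparison every $T$ rounds. An incomplete final stretch adds less than $\eta/4$ once the horizon exceeds a bound independent of $n$. This proves (iii), for exact payoffs and for noisy payoffs with a known $\gamma$.

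\end{document}
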